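# Quantifying the Memory Behind the Paradox of Importance Sampling with an Estimated Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much of the history an estimated behavior policy must remember to improve importance sampling (IS) in off-policy evaluation. Conditioning on a longer window of past observations is known to lower the asymptotic variance, even when the true behavior policy is Markovian. However, a window is only one way to store the past. We optimize over all recurrent memories with $M$ states. In finite ergodic Markov decision processes subject to the curse of horizon, the best memory retains a fraction $\exp\{-\Theta(T\varepsilon(M))+O(1)\}$ of the full-history variance reduction. Here $T$ is the horizon, and the explicit rate $\varepsilon(M)$ is set by how well the log IS ratios fit a lattice. For almost every pair of policies, a fixed fraction requires $T^{1-1/(2d)+o(1)}$ states, where the integer $d$ depends only on the transition graph. Windows require exponentially many states. The results cover the sequential IS and doubly robust estimators, and extend to ordinary IS and non-recurrent summaries.

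## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from trajectories collected under a different behavior policy. Importance sampling (IS) does so by reweighting rewards with ratios of action probabilities. Paradoxically, IS becomes more accurate in large samples when the behavior policy is replaced by an estimate (Hirano et al., 2003; Henmi et al., 2007). Hanna et al. (2019) observed a further improvement when the estimate conditions on history that the true policy ignores. Zhou et al. (2025) explained this by a projection argument, and proved that the asymptotic variance cannot increase with the length of the history window.

This raises a question: *what must be remembered about the history, and how much memory does it take?* We measure memory by its number of states. This is also the factor by which it multiplies the number of parameters in a tabular policy model. Table 1 summarizes the answer. Our contributions are the following.

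- We determine the performance of the best $M$-state recurrent memory, up to constants in the exponent, for every $M$ and every instance satisfying our assumptions. *A deterministic counter attains this order, and no randomized or time-varying memory does better.*
- We show that *the required size is governed by Diophantine approximation of the log IS ratios*. It always lies between order $\sqrt T$ and order $T$, and its generic exponent is $1-1/(2d)$.
- We show that a window must contain all but $O(1)$ steps of the trajectory to be comparably useful. In contrast, a summary that need not be updated recursively requires $\Theta(\sqrt T)$ values in every instance.

**Table 1.** Size needed to retain a fixed fraction of the full-history variance reduction. When all transitions have positive probability, $d=|\mathcal S||\mathcal A|-1$. In the last row the fraction is a sufficiently small constant.

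| History summary | Number of values |
|---|---|
| Window of past observations | $e^{\Theta(T)}$ |
| Recurrent memory, almost every pair of policies | $T^{1-1/(2d)+o(1)}$ |
| Recurrent memory, log ratios on a shifted lattice | $\Theta(\sqrt T)$ |
| Non-recurrent summary | $\Theta(\sqrt T)$ |

## 2 Literature review

Four lines of work are relevant.

- **Estimated behavior policies.** Hanna et al. (2019) and Zhou et al. (2025) are the closest predecessors. Our Lemma 1 is a tabular form of the latter's projection formula. Both works compare windows, and neither optimizes the summary or bounds its size. That the cumulative IS ratio is the relevant feature of the past is familiar from semiparametric estimation (Bang and Robins, 2005), where it is stored exactly.
- **Conditional IS.** Rowland et al. (2020) and Liu et al. (2020) replace the cumulative ratio by its conditional expectation given a statistic. There, a small second moment of this expectation is desirable. Here it should be as large as possible.
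- **Inference with finite memory.** This subject goes back to Hellman and Cover (1970); see Berg et al. (2023) for a survey. Braverman et al. (2020) prove that approximately counting random bits in a stream takes logarithmically many bits of memory. Jain et al. (2019) study message passing on trees by tracking the law of a conditional expectation, as we do. They bound the cost of finite memory between two different powers of the alphabet size. Our problem is different, and our bounds match instance by instance.
- **Analytic tools.** Our rate is a relative of the least common denominator of Rudelson and Vershynin (2008). The impossibility proof uses a filling scheme (Chacon and Ornstein, 1960). Using such a scheme to turn an $L^1$ bound into an $L^2$ bound follows the idea of Ouyang et al. (2026) for Riesz transforms.

## 3 Building intuition: from one state to MDPs

### 3.1 A one-state example

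Take one state, three actions, unit rewards and no discounting. The behavior policy is uniform and the target policy is a softmax with logits $(0,1,\beta)$. Up to a known drift, the log cumulative IS ratio is a random walk with steps $0$, $1$ and $\beta$. A useful memory must track this walk to within a constant.

Here is a heuristic calculation. Round each step to a grid of spacing $1/u$ and store the running sum in a counter with $M$ positions. The counter spans a range $M/u$, so it overflows at rate $u^2/M^2$. Each step also adds a squared rounding error of order $\|u(1,\beta)\|^2/u^2$, where $\|\cdot\|$ denotes the sup-norm distance to the nearest integer vector. Both quantities must be $O(1/T)$.

For $\beta=2$ there is a grid with no rounding error, and $M\asymp T^{1/2}$ suffices. For $\beta=\sqrt2$ the best grids have rounding error of order $u^{-2}$, which gives $u\asymp T^{1/4}$ and $M\asymp T^{3/4}$. The main difficulty is to prove that no other memory improves on these orders.

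### 3.2 OPE with a history summary

**Markov decision processes.** Consider a Markov decision process (MDP) with finite spaces $\mathcal S$ and $\mathcal A$, transition kernel $\mathcal P$, mean reward $r$ and discount $\gamma\in(0,1]$. We observe $n$ independent trajectories $(S_t,A_t,R_t)_{t=0}^T$ under a stationary Markov policy $\pi_b$. The goal is to estimate $\mathbb E_{\pi_e}\sum_t\gamma^tR_t$ for a stationary Markov policy $\pi_e$. Unmarked expectations are under $\pi_b$. Write
$$w=\pi_e/\pi_b,\qquad \ell=\log w,\qquad \Lambda_t=\prod_{j<t}w(S_j,A_j).$$

**Summaries and memories.** A *summary of size $M$* is a sequence $Z=(Z_t)$ in which each $Z_t$ takes at most $M$ values and is a possibly randomized function of $(S_0,A_0,\dots,S_t)$. It is an *$M$-state memory* if
$$Z_0=f_0(S_0,\xi_0),\qquad Z_{t}=f_{t}(Z_{t-1},S_{t-1},A_{t-1},S_{t},\xi_{t}),$$
with independent external random variables $\xi_t$. The maps $f_t$ may depend on $T$, the MDP and both policies. The window $H_{t-k:t}=(S_{t-k},A_{t-k},\dots,S_t)$, truncated at time $0$, is one example. We call $X_t=(Z_t,S_t)$ the context.

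**Estimators.** Let $\widehat\pi_t(a|x)$ be the empirical frequency of $A_t=a$ among trajectories with $X_t=x$. Let $\widehat\Lambda_t$ be $\Lambda_t$ with each $\pi_b(A_j|S_j)$ replaced by $\widehat\pi_j(A_j|X_j)$. Given pre-specified functions $Q_t$, put $V_t(s)=\sum_a\pi_e(a|s)Q_t(s,a)$ and $V_{T+1}=0$. The doubly robust (DR) estimator is
$$\widehat v(Z)=\mathbb E_n\Big[V_0(S_0)+\sum_{t=0}^T\gamma^t\widehat\Lambda_{t+1}U_t\Big],\qquad U_t=R_t-Q_t(S_t,A_t)+\gamma V_{t+1}(S_{t+1}),$$
where $\mathbb E_n$ is the sample average. Taking $Q_t=0$ gives sequential IS (SIS).

Let $\widehat v^\dagger$ be the version that uses the true $\pi_b$. Let $\mathrm{MSE}_A$ denote $1/n$ times the variance of the limiting normal law, as $n\to\infty$ with $T$ fixed. The *gain* of a summary is
$$\Gamma(Z)=n\big[\mathrm{MSE}_A(\widehat v^\dagger)-\mathrm{MSE}_A(\widehat v(Z))\big].$$

**Lemma 1.** *Suppose that rewards are bounded and $\pi_b>0$. Let $m_t=\mathbb E(\Lambda_t|X_t)$, let $Q_t^{\pi_e}$ be the true Q-function, and let*
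$$\Delta_t(s)=\mathrm{Var}_{A\sim\pi_b(\cdot|s)}\big[w(s,A)(Q_t^{\pi_e}-Q_t)(s,A)\big].$$
*Then*
$$\Gamma(Z)=\sum_{t=0}^T\gamma^{2t}\,\mathbb E[m_t^2\Delta_t(S_t)].$$

By Jensen's inequality, the full history has the largest gain, which we denote by $\Gamma^*$. Our object of study is
$$F_T(M)=\sup\{\Gamma(Z)/\Gamma^*: Z\text{ is an }M\text{-state memory}\}.$$

## 4 The memory required in MDPs

Let $\rho$ be the spectral radius of the matrix $K(s,s')=\sum_a\pi_b(a|s)w(s,a)^2\mathcal P(s'|s,a)$.

**Assumption 1 (Bounded rewards).** $|R_t|\le R_{\max}$.

**Assumption 2 (Positivity).** Both policies give every action positive probability.

**Assumption 3 (Ergodicity).** The state chain under $\pi_b$ is irreducible and aperiodic.

**Assumption 4 (Curse of horizon).** $\gamma^2\rho>1$.

**Assumption 5 (Room for improvement).** For a constant $C_0$, $|Q_t|\le C_0(T-t+1)$ and $\max_s\Delta_T(s)\ge 1/C_0$.

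Assumption 3 allows sparse and deterministic transitions. Assumption 4 holds whenever $\gamma=1$ and $\pi_e\ne\pi_b$. Assumption 5 excludes a correct Q-function, for which every gain is zero. For SIS, it only asks that $w(s,a)r(s,a)$ depend on $a$ in some state.

Under these assumptions, $\Gamma^*$ and $n\,\mathrm{MSE}_A(\widehat v^\dagger)$ both have order $(\gamma^2\rho)^T$ (Appendix A.2). A constant share of the variance is therefore at stake.

Throughout, $c,C$ and $T_0$ are positive constants that depend on the MDP, the policies and $C_0$, but not on $T$, $M$ or $k$. We assume $T\ge T_0$.

### 4.1 Windows

**Proposition 2.** *Under Assumptions 1–5, the window of length $k\le T$ satisfies*
$$\Gamma(Z)/\Gamma^*\le C(T-k+1)^3(\gamma^2\rho)^{-(T-k)}.$$

A fixed fraction of the gain thus requires $k\ge T-O(1)$, and hence exponentially many contexts.

### 4.2 Optimal recurrent memory

Fix a state $o$, and call a positive-probability path from $o$ to $o$ a *loop*. Each loop has a vector of state–action counts in $\mathbb Z^{\mathcal S\times\mathcal A}$. Let $\mathbb L$ be the group generated by differences of count vectors of loops of equal length. Let $d$ be its rank, fix a basis $b_1,\dots,b_d$, and put
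$$\alpha=(\langle\ell,b_1\rangle,\dots,\langle\ell,b_d\rangle)\in\mathbb R^d.$$

If all transitions have positive probability, any state–action pair in the middle of a loop can be swapped for any other. Then $d=|\mathcal S||\mathcal A|-1$, and $\alpha$ can be taken to list the differences $\ell(s,a)-\ell(s_0,a_0)$ from one reference pair. In Section 3.1, $\alpha=(1,\beta)$.

Define the *loss rate*
$$\varepsilon(M)=\min_{u\ge1}\Big\{\frac{u^2}{M^2}+\frac{\|u\alpha\|^2}{u^2}\Big\}.\tag{1}$$
A change of basis alters it by at most a constant factor. We always have
$$M^{-2}\le\varepsilon(M)\le 2/M,\tag{2}$$
where the upper bound comes from $u=\sqrt M$.

**Theorem 3.** *Under Assumptions 1–5, for all $M\ge1$,*
$$e^{-CT\varepsilon(M)}\ \le\ F_T(M)\ \le\ Ce^{-cT\varepsilon(M)}.$$
*The lower bound is achieved by a deterministic counter.*

The theorem has three implications.

1. The two terms of (1) are overflow and rounding. *Up to constants, every recurrent memory pays both costs*, whether or not it resembles a counter.
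2. The upper bound also applies to regular, correctly specified parametric policy models with input $X_t$. Their score spaces lie inside the tabular one, so the projection formula of Zhou et al. (2025) gives them no larger gain.
3. The quantity $\log\mathbb E m_T^2$ is the order-two Rényi divergence between the laws of $X_T$ under the two policies. The proof shows that the best $M$-state machine accumulates this divergence at rate $\log\rho-\Theta(\varepsilon(M))$ per step.

Fix $f\in(0,1)$, and let $M^*(T)$ be the least $M$ with $F_T(M)\ge f$. Constants in the next result may depend on $f$. We have $\alpha\neq0$ (Lemma 7), so we order the basis to make $\alpha_1\ne0$ and write $\beta=(\alpha_2,\dots,\alpha_d)/\alpha_1$.

**Corollary 4.** *Under Assumptions 1–5:*

1. *In every instance, $c\sqrt T\le M^*(T)\le CT$.*
2. *If $\alpha$ is a multiple of an integer vector, then $M^*(T)\asymp\sqrt T$.*
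3. *For each transition kernel and Lebesgue-almost every pair of policies satisfying the assumptions,*
$$M^*(T)=T^{1-1/(2d)+o(1)}.$$
*If $d\ge2$ and $\|j\beta\|\ge cj^{-1/(d-1)}$ for all integers $j\ge1$, then $M^*(T)\asymp T^{1-1/(2d)}$.*
4. *If $d=2$ and $\beta$ is a Liouville number, then $\log M^*(T)/\log T$ has lower limit $1/2$ and upper limit $1$.*

Part 2 covers an $\epsilon$-greedy target with a uniform behavior policy, since $w$ then takes two values. Parts 2 and 3 confirm the orders $T^{1/2}$ and $T^{3/4}$ of Section 3.1. Part 4 shows that a single three-action problem can approach both extremes.

## 5 Extensions to non-recurrent summaries and ordinary IS

The arithmetic in Theorem 3 comes from recursive updating, which lets rounding errors accumulate. It disappears when the summary may be recomputed from the whole past.

**Theorem 5.** *Under Assumptions 1–5, for $M\ge2$, the supremum of $\Gamma(Z)/\Gamma^*$ over all summaries of size $M$ has order $\min\{1,M/\sqrt T\}$.*

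For $\beta=\sqrt2$ in Section 3.1, a summary of size $\sqrt T$ can therefore retain a constant fraction of the gain. The best memory of that size retains only $\exp\{-\Theta(T^{1/3})\}$.

Next consider ordinary IS, $\mathbb E_n(\widehat\Lambda_{T+1}G_T)$, where $G_t=\sum_{j\le t}\gamma^jR_j$. Define its gains in the same way.

**Proposition 6.** *Suppose that Assumptions 1–4 hold, $\gamma=1$, and rewards are bounded below by a positive constant. Then ordinary IS satisfies*
$$ce^{-CT\varepsilon(M)}\le F_T(M)\le Ce^{-cT\varepsilon(M)}.$$

## 6 Discussion

History lowers the variance of IS to the extent that it reveals the cumulative IS ratio. A counter with $O(\log T)$ bits reveals enough, whereas a window needs order $T$ bits. The best counter depends on the instance. For fixed $T$ and $M$ there are finitely many deterministic memories, so a best one can be selected consistently on a vanishing share of the data.

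Our results concern asymptotic variance. They do not say how large $n$ must be before the gain appears. They also assume finite spaces and a fixed instance as $T$ grows. Since the generic exponent tends to $1$ with $d$, we expect order $T$ states to be necessary for continuously distributed ratios, but we have not proved this.

## References

- Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics*.
- Berg, T., Ordentlich, O. and Shayevitz, O. (2023). Statistical inference with limited memory: A survey. arXiv:2312.15225.
- Braverman, M., Garg, S. and Woodruff, D. P. (2020). The coin problem with applications to data streams. *FOCS*.
- Chacon, R. V. and Ornstein, D. S. (1960). A general ergodic theorem. *Illinois J. Math.*
- Hanna, J. P., Niekum, S. and Stone, P. (2019). Importance sampling policy evaluation with an estimated behavior policy. *ICML*.
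- Hellman, M. E. and Cover, T. M. (1970). Learning with finite memory. *Ann. Math. Statist.*
- Henmi, M., Yoshida, R. and Eguchi, S. (2007). Importance sampling via the estimated sampler. *Biometrika*.
- Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica*.
- Jain, V., Koehler, F., Liu, J. and Mossel, E. (2019). Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*.
- Liu, Y., Bacon, P.-L. and Brunskill, E. (2020). Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. *ICML*.
- Ouyang, Y., Spector, D. and Stockdale, C. B. (2026). A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068.
- Rowland, M. et al. (2020). Conditional importance sampling for off-policy learning. *AISTATS*.
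- Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*
- Zhou, H., Hanna, J. P., Zhu, J., Yang, Y. and Shi, C. (2025). Demystifying the paradox of importance sampling with an estimated history-dependent behavior policy in off-policy evaluation. *ICML*. arXiv:2505.22492.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $\Psi_t=\sum_{j\ge t}\gamma^j\Lambda_{j+1}U_j$ and $\Psi=V_0(S_0)+\Psi_0$, so that $\widehat v^\dagger=\mathbb E_n\Psi$. The estimator $\widehat v(Z)$ is a smooth function of finitely many sample means near their limits.

For a context $x=(z,s)$ of positive probability, its derivative in $\widehat\pi_t(a|x)$ converges to $-\mathbb P(X_t=x)\,\mathbb E(\Psi_t|X_t=x,A_t=a)$. Also,
$$\widehat\pi_t(a|x)-\pi_b(a|s)=\frac{\mathbb E_n\big[1_{X_t=x}(1_{A_t=a}-\pi_b(a|s))\big]}{\mathbb P(X_t=x)}+o_p(n^{-1/2}).$$
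The delta method gives $\widehat v(Z)=\mathbb E_n(\Psi-\sum_tD_t)+o_p(n^{-1/2})$, where
$$D_t=\mathbb E(\Psi_t|X_t,A_t)-\mathbb E(\Psi_t|X_t).$$

Let $\mathcal F_t$ contain everything before $A_t$. The $D_t$ are martingale differences, and $\Psi-\Psi_t$ is $\mathcal F_t$-measurable. Hence $\mathrm{Cov}(\Psi,D_t)=\mathbb ED_t^2$ and $\Gamma(Z)=\sum_t\mathbb ED_t^2$. Telescoping gives
$$\mathbb E(\Psi_t|\mathcal F_t,A_t)=\gamma^t\Lambda_t\,w(S_t,A_t)(Q^{\pi_e}_t-Q_t)(S_t,A_t).$$
Since $A_t$ is independent of $\Lambda_t$ given $X_t$, we obtain $\mathbb ED_t^2=\gamma^{2t}\mathbb E[m_t^2\Delta_t(S_t)]$. ∎

### A.2 Preliminaries and proof of Proposition 2

Choose $L_0$ so that any two states are joined by feasible paths of every length at least $L_0$. By Perron–Frobenius, there is $h>0$ with $Kh=\rho h$ and $\mathbb Eh(S_0)=1$.

Let $\widetilde{\mathbb P}$ have density $\rho^{-t}\Lambda_t^2h(S_t)$ on the first $t$ transitions. It is an ergodic Markov law with kernel
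$$\widetilde p(a,s'|s)=\frac{\pi_b(a|s)w(s,a)^2\mathcal P(s'|s,a)h(s')}{\rho h(s)}.$$
Thus $\mathbb E[\Lambda_t^21_{S_t=s}]\asymp\rho^t$ for every $s$ and $t\ge L_0$.

We have $\Delta_t\le C(T-t+1)^2$, and $\Delta_T(s_*)\ge c$ for some state $s_*$. Lemma 1 therefore gives $\Gamma^*\asymp(\gamma^2\rho)^T$. Minkowski's inequality gives $\mathrm{Var}(\Psi)\le C(\gamma^2\rho)^T$, and $\mathrm{Var}(\Psi)\ge\Gamma^*$ by definition.

Put $J_t=\rho^{-t}\mathbb E[m_t^2h(S_t)]$, so that $J_0=1$. Every summary satisfies
$$c\rho^{-T}\mathbb E[m_T^21_{S_T=s_*}]\ \le\ \frac{\Gamma(Z)}{\Gamma^*}\ \le\ C\sum_{t=0}^T(T-t+1)^2(\gamma^2\rho)^{t-T}J_t.\tag{3}$$

**Proof of Proposition 2.** For $t\le k$, $m_t=\Lambda_t$. For $t>k$, $m_t$ is the product of the last $k$ ratios and the marginal density ratio of $S_{t-k}$. The latter is bounded uniformly in time by Assumptions 2 and 3. Hence $\mathbb Em_t^2\le C\rho^{\min(t,k)}$, and summing in (3) proves the claim. ∎

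**Lemma 7.** *(a) There are $c_0\in\mathbb R$, $\varphi:\mathcal S\to\mathbb R$ and vectors $\chi(e)\in\mathbb Z^d$ such that every feasible transition $e=(s,a,s')$ satisfies*
$$\ell(s,a)=c_0+\varphi(s')-\varphi(s)+\chi(e)\cdot\alpha.$$
*Moreover, $\alpha\ne0$.*

*(b) The matrix $P_u(s,s')=\sum_a\widetilde p(a,s'|s)e^{2\pi iu\ell(s,a)}$ satisfies $\|P_u^L\|_{\rm op}\le Ce^{-cL\|u\alpha\|^2}$ for all $u\in\mathbb R$ and $L\ge0$.*

*Proof.* Write $\ell(p)$ for the sum of $\ell$ along a path $p$.

(a) Choose paths $p_s$ from $o$ to $s$ and $q_s$ from $s$ to $o$, all of length $L_0$. Choose loops $z_0,z_1$ of lengths $L_0,L_0+1$. The loops $p_s\,e\,q_{s'}z_0$ and $p_{s'}q_{s'}z_1$ have equal length. Let $\chi(e)$ be the coordinates of their count difference in the basis of $\mathbb L$. The identity then holds with $\varphi(s)=\ell(p_s)$ and $c_0=\ell(z_1)-\ell(z_0)$.

If $\alpha=0$, then $\Lambda_t\asymp e^{c_0t}$. Since $\mathbb E\Lambda_t=1$, this forces $c_0=0$ and $\rho=1$, contradicting Assumption 4.

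(b) Finitely many pairs of loops $(p_i,p_i')$ generate $\mathbb L$. Put $y_i=\ell(p_i)-\ell(p_i')$. Each $\alpha_j$ is an integer combination of the $y_i$, so $\|u\alpha\|\le C\max_i\|uy_i\|$.

From any state $s$, attach a common prefix and suffix to $p_i$ and $p_i'$. This gives two paths with the same endpoint, a fixed length $L_1$, and probabilities at least $c$. Their phases differ by $2\pi uy_i$. Every row of $P_u^{L_1}$ therefore has absolute sum at most $1-c\max_i\|uy_i\|^2$. Iterating proves (b). ∎

### A.3 Proof of the upper bound in Theorem 3

Write $\varepsilon=\varepsilon(M)$ and fix an $M$-state memory. Given $X_{t-1}$, the pair $(A_{t-1},X_t)$ is independent of $\Lambda_{t-1}$. Therefore
$$m_t=\mathbb E[m_{t-1}w(S_{t-1},A_{t-1})\mid X_t],\tag{4}$$
and $J_t$ is nonincreasing by Jensen's inequality.

**Claim.** *There is a constant $\kappa\in(0,1/4]$ such that, with $B=2\lceil\kappa^{-3}/\varepsilon\rceil$, we have $J_{t_0+B}\le e^{-\kappa}J_{t_0}$ whenever $t_0+B\le T$.*

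The claim gives $J_t\le Ce^{-ct\varepsilon}$. Decrease $c$ so that $e^{2c}<\gamma^2\rho$. Since $\varepsilon\le2$, (3) then gives the upper bound.

To prove the claim, suppose that it fails on some block, and relabel $t_0$ as time $0$. In the rest of this subsection, $c$ and $C$ do not depend on $\kappa$. We construct functions whose squared $L^2$ norms sum to at least $c\sqrt B/\kappa$ and at most $C\sqrt{B/\kappa}$. This is impossible for small $\kappa$.

**Step 1: an evolution equation.** Put $\tau=\kappa/B$. For $0\le t\le B$, define positive measures on $\mathbb R\times\mathcal S$ by
$$\mu_t(g)=\frac{\mathbb E[m_t^2h(S_t)g(\log m_t,S_t)]}{(\rho e^\tau)^t\,\mathbb E[m_0^2h(S_0)]}.$$
Each has at most $M|\mathcal S|$ atoms. Also $\mu_0(1)=1$ and $\mu_t(1)\ge e^{-2\kappa}\ge1-2\kappa$.

For bounded $g$ with two bounded continuous derivatives in its first argument, define
$$\mathcal Kg(y,s)=\sum_{a,s'}\widetilde p(a,s'|s)\,\mathbb E\,g(y+\ell(s,a)+\mathcal G,s'),\qquad \mathcal Dg=g+\tfrac32g'+\tfrac12g'',$$
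where $\mathcal G\sim N(3\tau/2,\tau)$. The operator $\mathcal K$ is Markov and commutes with $\mathcal D$. The Gaussian term is an auxiliary noise that will damp high frequencies.

Let $\zeta$ be independent of everything else, with $\log\zeta\sim N(-\tau/2,\tau)$. Put $m'=m_{t-1}w(S_{t-1},A_{t-1})\zeta$. By (4), $\mathbb E(m'|X_t)=m_t$. Since $\mathbb E[\zeta^2g(\log\zeta)]=e^\tau\mathbb Eg(\mathcal G)$, replacing $m_t$ by $m'$ in the numerator of $\mu_t(g)$ yields $\mu_{t-1}(\mathcal Kg)$.

The second derivative of $x\mapsto x^2g(\log x,s)$ is $2\mathcal Dg(\log x,s)$. Expand this function around $m_t$ and evaluate it at $m'$. The linear term has conditional mean zero, so
$$\mu_t(g)=\mu_{t-1}(\mathcal Kg)-\sigma_t(\mathcal Dg),\tag{5}$$
where $\sigma_t$ is the positive measure
$$\sigma_t(g)=\frac{\mathbb E\big[h(S_t)(m'-m_t)^2\int_0^12(1-\theta)\,g\big(\log(m_t+\theta(m'-m_t)),S_t\big)\,d\theta\big]}{(\rho e^\tau)^t\,\mathbb E[m_0^2h(S_0)]}.$$
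Taking $g=1$ in (5) gives $\sum_{t=1}^B\sigma_t(1)\le2\kappa$.

**Step 2: spreading out the loss.** The measures $\sigma_t$ have small mass but may be highly concentrated. We replace them by measures of bounded local density. Put
$$q=M\sqrt{\varepsilon/2},\qquad \delta=\frac1{q\sqrt\kappa},$$
and divide $\mathbb R\times\mathcal S$ into cells $[i\delta,(i+1)\delta)\times\{s\}$. Starting from $\omega_0=0$, split
$$\omega_{t-1}\mathcal K+\sigma_t=\bar\sigma_t+\omega_t$$
as follows. On each cell, $\bar\sigma_t$ equals the left side, scaled down if necessary to have mass at most $\delta B^{-3/2}$. The positive measure $\omega_t$ is the remainder.

Mass is conserved, so $\sum_t\bar\sigma_t(1)\le2\kappa$. If $\omega_t$ charges a cell, then $\bar\sigma_t$ gives that cell mass exactly $\delta B^{-3/2}$. Hence there are at most $2\kappa B^{3/2}/\delta$ such time–cell pairs.

Define $\nu_t(g)=\mu_t(g)+\omega_t(\mathcal Dg)$. By (5) and commutation,
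$$\nu_0=\mu_0,\qquad \nu_t(g)=\nu_{t-1}(\mathcal Kg)-\bar\sigma_t(\mathcal Dg).\tag{6}$$

**Step 3: a lower bound in $L^2$.** Rescale a fixed smooth probability density on $[-1/2,1/2]$ to obtain a density $\psi$ on $[-\delta/2,\delta/2]$. Then $\psi\le C/\delta$ and $|\widehat\psi(u)|\le\min\{1,C(\delta u)^{-2}\}$. Define
$$\phi_t(y,s)=\nu_t\big((\psi*\psi)(y-\cdot)\,1_{\{s\}}\big).$$
Its integral over $\mathbb R\times\mathcal S$ is $\mu_t(1)+\omega_t(1)\ge1/2$.

Because $\mathcal D$ is a local operator, $\phi_t$ vanishes at distance more than $\delta$ from the atoms of $\mu_t$ and the cells charged by $\omega_t$. Our choice of $B$ gives $\delta M=\sqrt{2/(\kappa\varepsilon)}\le\kappa\sqrt B$. The total length of the supports over $B/2<t\le B$ is therefore at most
$$B\delta M|\mathcal S|+6\kappa B^{3/2}\le C\kappa B^{3/2}.$$
By Cauchy–Schwarz,
$$\sum_{B/2<t\le B}\|\phi_t\|_2^2\ \ge\ \frac{(B/4)^2}{C\kappa B^{3/2}}\ =\ \frac{c\sqrt B}{\kappa}.\tag{7}$$

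**Step 4: an upper bound in $L^2$.** Regard Fourier transforms in $y$ as row vectors indexed by $\mathcal S$. The operator $\mathcal D$ has symbol $p(u)=1+3\pi iu-2\pi^2u^2$. The operator $\mathcal K$ has symbol $\mathcal K_u=P_u\,\mathbb Ee^{2\pi iu\mathcal G}$. By Lemma 7(b),
$$\|\mathcal K_u^L\|_{\rm op}\le Ce^{-cLI(u)},\qquad I(u)=\|u\alpha\|^2+\kappa u^2/B.$$
Solving (6) gives
$$\widehat\phi_t=\widehat\psi^{\,2}\,\widehat\mu_0\,\mathcal K_u^t-\widehat\psi\,p\sum_{j=1}^t\widehat{\psi*\bar\sigma_j}\;\mathcal K_u^{t-j}.\tag{8}$$

For $t>B/2$, the first term has squared norm at most
$$C\int_{\mathbb R}e^{-cB\|u\alpha_1\|^2-c\kappa u^2}\,du\le\frac{C}{\sqrt{\kappa B}}.$$
Indeed, $e^{-cB\|u\alpha_1\|^2}$ has integral $O(B^{-1/2})$ over each period, and the maxima of $e^{-c\kappa u^2}$ over the periods sum to $O(\kappa^{-1/2})$. The first term thus contributes at most $C\sqrt{B/\kappa}$ in total.

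For the second term, $\sum_{L<B}\|\mathcal K_u^L\|_{\rm op}\le C\min\{B,1+1/I(u)\}$. We show that, for all $u$,
$$|\widehat\psi(u)|\,(1+u^2)\min\{B,1+1/I(u)\}\le CB.\tag{9}$$

- If $|u|\le1$, this is immediate.
- If $1<|u|\le q$, then $u^2/M^2\le\varepsilon/2$. The definition (1) forces $\|u\alpha\|^2\ge\varepsilon u^2/2$. Since $1+1/I(u)\le2/\|u\alpha\|^2$, the left side is at most $8/\varepsilon\le8B$.
- If $|u|>\max\{1,q\}$, then $|\widehat\psi(u)|\le C\kappa q^2/u^2$ and $1/I(u)\le B/(\kappa u^2)$. The left side is at most $C(q^2+B)$. By (2), $q^2\le2/\varepsilon\le B$.

Apply Young's convolution inequality in $t$, followed by (9) and Plancherel's identity. The squared norms of the second term in (8) sum to at most
$$CB^2\sum_j\|\psi*\bar\sigma_j\|_2^2.$$
By Step 2, $0\le\psi*\bar\sigma_j\le CB^{-3/2}$, and the integrals of these functions sum to at most $2\kappa$. The last display is therefore at most $C\kappa\sqrt B$.

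Altogether, $\sum_{B/2<t\le B}\|\phi_t\|_2^2\le C\sqrt{B/\kappa}$. This contradicts (7) for small $\kappa$, which proves the claim. ∎

### A.4 Proof of the lower bound in Theorem 3

Let $\varepsilon_0$ be a small constant. Every memory satisfies $\mathbb E[m_T^21_{S_T=s_*}]\ge\mathbb P_{\pi_e}(S_T=s_*)^2\ge c$. If $\varepsilon>\varepsilon_0$, then (3) gives $F_T(M)\ge c\rho^{-T}\ge e^{-CT\varepsilon}$. So assume $\varepsilon\le\varepsilon_0$. By (2), we may then assume $M\ge2|\mathcal S|+2$.

**The counter.** Let $u$ attain the minimum in (1), let $z\in\mathbb Z^d$ be nearest to $u\alpha$, and put $\eta=\alpha-z/u$. Then
$$u\le M\sqrt\varepsilon,\qquad |\eta|_\infty\le\sqrt\varepsilon,\qquad |z/u|_\infty\le C.$$
Let $e_j=(S_j,A_j,S_{j+1})$, and let $\bar\chi$ be the stationary mean of $\chi(e_j)$ under $\widetilde{\mathbb P}$. Define
$$Y_t=\sum_{j<t}(\chi(e_j)-\bar\chi),\qquad N_t=\sum_{j<t}z\cdot\chi(e_j)\in\mathbb Z,\qquad W=\frac1{4|\mathcal S|\sqrt\varepsilon}.$$

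The memory stores $(S_0,N_t)$ on the event
$$E_t=\{|N_j-jz\cdot\bar\chi|\le uW\text{ for all }j\le t\},$$
and an absorbing overflow symbol otherwise. It has at most $|\mathcal S|(2uW+1)+1\le M$ states at each time. By Lemma 7(a),
$$\log\Lambda_t-\eta\cdot Y_t=t(c_0+\eta\cdot\bar\chi)+\varphi(S_t)-\varphi(S_0)+N_t/u.$$
Hence $\Lambda_t\Xi_t$ is a function of $X_t$, where $\Xi_t=e^{-\eta\cdot Y_t}1_{E_t}$.

**Rounding.** The Poisson equation for the finite ergodic tilted chain gives $Y_t=Y_t^\circ+O(1)$. Here $Y^\circ$ is a $\widetilde{\mathbb P}$-martingale with bounded increments and $Y_0^\circ=0$. By the Azuma–Hoeffding inequality, $\eta\cdot Y_t$ has sub-Gaussian norm at most $C\sqrt{T\varepsilon}$ for $t\le T$. Consequently,
$$\widetilde{\mathbb E}e^{2|\eta\cdot Y_t|}\le Ce^{CT\varepsilon},\qquad \widetilde{\mathbb E}(1-e^{-\eta\cdot Y_t})^2\le CT\varepsilon\quad\text{if }T\varepsilon\le1.\tag{10}$$

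**Overflow.** The scalar martingale $y_t=z\cdot Y_t^\circ/u$ has increments bounded by a constant $b$. Put $W'=W/2$, which exceeds $10b$ for small $\varepsilon_0$. Let $\Phi(y)=(1-y^2/W'^2)_+^2$.

This function is $C^1$ and satisfies $\Phi''\ge-4W'^{-2}1_{|y|\le W'/\sqrt3}$ almost everywhere. It is at least $1/4$ on $|y|\le W'/\sqrt3+b$. Therefore
$$\widetilde{\mathbb E}[\Phi(y_{t+1})|\mathcal F_t]\ge(1-8b^2/W'^2)\,\Phi(y_t).$$
Stopping at the first exit from $(-W',W')$ gives $\widetilde{\mathbb P}(\max_{j\le t}|y_j|<W')\ge e^{-Ct\varepsilon}$.

For small $\varepsilon_0$, this event implies $E_{t+L_0}$. From any state, $s_*$ is reached in exactly $L_0$ steps with probability at least $c$. Thus
$$\widetilde{\mathbb P}(E_t)\ge e^{-Ct\varepsilon},\qquad \widetilde{\mathbb P}(E_T,\,S_T=s_*)\ge ce^{-CT\varepsilon}.\tag{11}$$

**Conclusion.** Since $\Lambda_T\Xi_T$ is a function of $X_T$, two applications of Cauchy–Schwarz give
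$$\rho^{-T}\mathbb E[m_T^21_{S_T=s_*}]\ \ge\ c\,\frac{(\widetilde{\mathbb E}\,\Xi_T1_{S_T=s_*})^2}{\widetilde{\mathbb E}\,\Xi_T^2}\ \ge\ c\,\frac{\widetilde{\mathbb P}(E_T,S_T=s_*)^4}{(\widetilde{\mathbb E}e^{\eta\cdot Y_T})^2\,\widetilde{\mathbb E}e^{-2\eta\cdot Y_T}}.$$
By (3), (10) and (11), $F_T(M)\ge ce^{-CT\varepsilon}$. After enlarging $C$, this proves the bound whenever $T\varepsilon$ exceeds a fixed positive constant.

For small $T\varepsilon$, use that $m_t$ is the best predictor of $\Lambda_t$ from $X_t$. By (10) and (11),
$$\mathbb E(\Lambda_t-m_t)^2\le C\rho^t\,\widetilde{\mathbb E}(1-\Xi_t)^2\le C\rho^tT\varepsilon.$$
Lemma 1 then gives
$$\Gamma^*-\Gamma(Z)=\sum_t\gamma^{2t}\mathbb E[(\Lambda_t-m_t)^2\Delta_t(S_t)]\le CT\varepsilon\,\Gamma^*.$$
Hence $F_T(M)\ge1-CT\varepsilon\ge e^{-2CT\varepsilon}$. ∎

### A.5 Proof of Corollary 4

By Theorem 3, $\varepsilon(M)\le c/T$ is sufficient for $F_T(M)\ge f$, and $\varepsilon(M)\le C/T$ is necessary. Part 1 follows from (2). In Part 2, some fixed $u\ge1$ has $\|u\alpha\|=0$, so $\varepsilon(M)\asymp M^{-2}$.

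For the other parts, let $j$ be the integer nearest to $u|\alpha_1|$. Then
$$\|u\alpha\|\ge c\|j\beta\|\ \text{ if }j\ge1,\qquad \|u\alpha\|\ge u|\alpha_1|\ \text{ if }j=0.\tag{12}$$

**Part 3.** The case $d=1$ is Part 2, so let $d\ge2$ and $\tau_0=1/(d-1)$. Suppose that, for some $\tau\ge\tau_0$,
$$\|j\beta\|\ge cj^{-\tau}\quad\text{for all }j\ge1.\tag{13}$$
By (12), $\|u\alpha\|\ge cu^{-\tau}$ for $u\ge1$. Minimizing in (1) gives $\varepsilon(M)\ge cM^{-2(1+\tau)/(2+\tau)}$.

Conversely, let $N=\lceil M^{1/(2+\tau_0)}\rceil$. Dirichlet's theorem gives $1\le j\le N$ with $\|j\beta\|\le CN^{-\tau_0}$. By (13), $j\ge cN^{\tau_0/\tau}$. For large $M$, taking $u=j/|\alpha_1|$ yields
$$\varepsilon(M)\le C\big(N^2/M^2+N^{-2\tau_0-2\tau_0/\tau}\big).$$
If $\tau=\tau_0$, both bounds have order $M^{-2d/(2d-1)}$, which gives $M^*(T)\asymp T^{1-1/(2d)}$.

By Borel–Cantelli, almost every $\beta$ satisfies (13) for every $\tau>\tau_0$. For these, $\varepsilon(M)=M^{-2d/(2d-1)+o(1)}$.

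It remains to transfer this statement to policies. At each state, perturbing $\pi_e$ moves $\ell(s,\cdot)$ in the hyperplane orthogonal to $\pi_e(\cdot|s)$, and likewise for $\pi_b$. These hyperplanes span $\mathbb R^{\mathcal A}$ unless the policies agree at $s$. The linear map $\ell\mapsto\alpha$ is onto. Hence $(\pi_b,\pi_e)\mapsto\beta$ is a submersion off a null set, and preimages of null sets are null.

**Part 4.** Take reduced fractions $i_0/j_0$ with $\theta=|\beta-i_0/j_0|\to0$ and $j_0=\theta^{-o(1)}$. Choosing $u=j_0/|\alpha_1|$ gives $\varepsilon(\lceil j_0/\theta\rceil)\le C\theta^2$. So $M^*(T)\le T^{1/2+o(1)}$ along $T=\lfloor c\theta^{-2}\rfloor$.

Next, $\|j\beta\|\ge j\theta$ for $1\le j\le1/(2j_0\theta)$. Equality holds if $j_0$ divides $j$, and otherwise $\|j\beta\|\ge1/j_0-j\theta\ge j\theta$. By (12), $\|u\alpha\|/u\ge c\theta$ for $1\le u\le c/(j_0\theta)$. For larger $u$ and $M=\lfloor\theta^{-2}/j_0\rfloor$, we have $u/M\ge c\theta$. Thus $\varepsilon(M)\ge c\theta^2$, and $M^*(T)\ge T^{1-o(1)}$ along $T=\lceil C\theta^{-2}\rceil$. Part 1 supplies the reverse inequalities. ∎

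### A.6 Proofs for Section 5

**Proof of Theorem 5.** Esseen's inequality bounds the probability of any unit interval by a constant times the integral of the modulus of the characteristic function over $[-1,1]$. With Lemma 7(b), it gives
$$\sup_y\widetilde{\mathbb P}(\log\Lambda_t\in[y,y+1])\le C/\sqrt{t+1}.$$
Summing over unit intervals,
$$\mathbb P(\Lambda_t>x)\le C\rho^t\,\widetilde{\mathbb E}[\Lambda_t^{-2}1_{\Lambda_t>x}]\le a_t^2/x^2,\qquad a_t^2=C\rho^t/\sqrt{t+1}.$$
For any event $E$ it follows that
$$\mathbb E[\Lambda_t1_E]\le\int_0^\infty\min\{\mathbb P(E),a_t^2/x^2\}\,dx=2a_t\sqrt{\mathbb P(E)}.$$
Each context therefore contributes at most $4a_t^2$ to $\mathbb Em_t^2$. So $J_t\le CM/\sqrt{t+1}$, and (3), together with $\Gamma(Z)\le\Gamma^*$, gives the upper bound.

For the lower bound, Lemma 7(a) and the martingale decomposition in A.4 show that $\log\Lambda_T$ has variance $O(T)$ under $\widetilde{\mathbb P}$. By Chebyshev's inequality, there are $O(\sqrt T)$ disjoint unit intervals $I$ for which the events $\{\log\Lambda_T\in I,\ S_T=s_*\}$ have total $\widetilde{\mathbb P}$-probability at least $c$.

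Let $Z_T$ record which of the $M-1$ most probable of these events occurs, if any. Together they have $\widetilde{\mathbb P}$-probability at least $c\min\{1,M/\sqrt T\}$, and $m_T\ge\Lambda_T/e$ on each. The lower bound follows from (3). ∎

**Proof of Proposition 6.** Repeat A.1 with $\Psi=\Psi_t=\Lambda_{T+1}G_T$. The formula of Lemma 1 then holds with $\Delta_t(S_t)$ replaced by
$$\mathrm{Var}\big[w(S_t,A_t)\{\bar G_t+Q_t^{\pi_e}(S_t,A_t)\}\,\big|\,X_t\big],\qquad \bar G_t=\frac{\mathbb E(\Lambda_tG_{t-1}|X_t)}{m_t}\in[ct,Ct].$$
This variance is at most $CT^2$. For $t=T$ and large $T$, it is at least $cT^2$ at any state $s_*$ where the policies differ. Hence $\Gamma^*\asymp T^2\rho^T$, and (3) holds. The bounds $ce^{-CT\varepsilon}\le F_T(M)\le Ce^{-cT\varepsilon}$ in A.3 and A.4 depend on the estimator only through (3), so they apply. ∎
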